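\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{Plug-and-play Douglas-Rachford splitting with proximal denoiser:\\ a sharp generic rate, uniform in the regularization parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

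\begin{document}
\maketitle

\begin{abstract}
Hurault, Chambolle, Leclaire and Papadakis proved that Plug-and-Play Douglas-Rachford Splitting with a proximal denoiser can be run with any regularization parameter $\lambda$. The smallest residual after $K$ iterations is $\mathcal O(K^{-1/2})$, and the iterates converge when the problem is real analytic. We strengthen both conclusions, for the same algorithm, outside a Lebesgue-null set of data that does not depend on $\lambda$. First, the iterates converge for every $\lambda>0$ without analyticity or any Kurdyka-\L{}ojasiewicz assumption. Second, for analytic problems, and more generally for nonsmooth definable ones, the rate is $\mathcal O(K^{-2})$ with a single constant for all $\lambda\ge\lambda_0>0$. The exponent $2$ is optimal: for injective least squares with an analytic denoiser, it is attained for almost every observation at which critical points fail to be unique for some $\lambda$. For least squares with an injective operator, or under a null space condition, the observation noise alone makes the data generic. Any other lower semicontinuous data-fidelity term that is bounded from below is covered after adding an arbitrarily small random quadratic. The main tool shows that, in a generic nonsmooth one-parameter family of problems, no critical point is more degenerate than a fold.
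\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the speed at which a Plug-and-Play algorithm finds a critical point of
\begin{equation}\label{eq:F}
F_\lambda=\lambda f+\phi .
\end{equation}
Here $f$ measures the fit to an observation $b$, $\phi$ is a nonconvex regularizer encoded by a denoiser, and $\lambda>0$ is the regularization parameter. The basic example is $f(x)=\frac12\norm{Ax-b}^2$ with $b=Ax^\dagger+\nu$, where $x^\dagger$ is the unknown image and $\nu$ is Gaussian noise. We also allow $f$ to be nonsmooth and nonconvex.

\paragraph{Plug-and-Play algorithms}
Plug-and-Play (PnP) methods \cite{venkat} call a denoiser where a splitting scheme would call the proximal operator of the regularizer. A Gradient Step denoiser $D=\id-\nabla g$ \cite{cohen,hlp1} whose residual $\nabla g$ is a contraction is the proximal operator of an explicit function $\phi$ \cite{gribonval,hlp2}. Inserting it in Douglas-Rachford Splitting (DRS) gives the algorithm \emph{ProxPnP-DRS}:
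\begin{equation}\label{eq:drs}
y_k=D(x_k),\qquad z_k\in\prox_{\lambda f}(2y_k-x_k),\qquad x_{k+1}=x_k+2\beta(z_k-y_k).
\end{equation}
We call any sequence satisfying \eqref{eq:drs} a \emph{run}, and $r_k=\norm{z_k-y_k}$ its \emph{residual}.

Our starting point is \cite[Theorem 3]{source}, which builds on the nonconvex theory of DRS \cite{lipong,tp}. Let $f$ be proper, lower semicontinuous (lsc) and bounded from below, and suppose that $\beta\in(0,1)$ and the Lipschitz constant $L$ of $\nabla g$ satisfy
\begin{equation}\label{eq:old}
\beta(2L^3-3L^2+1)+(2L^2+L-1)<0 .
\end{equation}
That theorem gives $\min_{k<K}r_k=\mathcal O(K^{-1/2})$ for each $\lambda>0$. When $f$ and $g$ are real analytic and $g$ is coercive, it also gives convergence of the iterates, with no rate.

More recent work lifts the restriction on $\lambda$ for an inexact forward-backward method \cite{parenti} and for a primal-dual method \cite{cp}, or lets the noise level of the denoiser vary \cite{annealed}. In \cite{parenti,annealed}, as in \cite{source}, convergence to a single point rests on the Kurdyka-\L{}ojasiewicz (K\L) property. Rates can be deduced from a K\L{} exponent \cite{ab,lipong} or from related regularity assumptions \cite{atenas}. However, the exponent of a trained network is unknown, and it may change with $\lambda$.

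\paragraph{Generic data and the choice of $\lambda$}
The observation is random, so it is natural to discard a null set of data. For a \emph{fixed} smooth or semialgebraic objective, critical points are nondegenerate after almost every linear perturbation \cite{sr,dil}, which is the usual route to linear convergence. But $\lambda$ is tuned after $b$ has been observed. The null sets attached to the individual values of $\lambda$ can together cover almost all observations (Proposition~\ref{prop:sharp}), so statements about a fixed objective do not control the tuned problem. We ask what holds, for almost all data, \emph{for all $\lambda$ simultaneously}.

For smooth problems, singularity theory suggests an answer. In a generic one-parameter family of functions, the degenerate critical points are folds \cite{cerf}, and a classification is also known for smooth constrained programs \cite{jjt}. A map at distance $\eps$ from a fold needs about $\eps^{-1/2}$ iterations to pass it \cite{pm}. Genericity in \cite{cerf,jjt} refers to perturbations of the whole family in a function space. In our setting the denoiser is given, the data-fidelity term may be nonsmooth, and only the observation and at most one scalar weight are random. We prove that this much randomness is enough.

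\subsection*{Contributions and outline}

Section~\ref{sec:defs} collects definitions and the published results that we use.

Section~\ref{sec:denoiser} recalls the proximal denoiser and the decrease of the Douglas-Rachford envelope. We add the observation that iterates with residual of order $\eps$ are separated by a distance of order $\eps$. Counting iterations thus reduces to covering a set of almost critical points.

Section~\ref{sec:generic} bounds these covering numbers, uniformly in the parameter. Theorem~\ref{thm:definable} also shows that the \L{}ojasiewicz exponent of a generic definable family never exceeds $2/3$.

Section~\ref{sec:drs} contains the main result, Theorem~\ref{thm:main}. For almost all data, ProxPnP-DRS converges for every $\lambda$ with no K\L{} assumption, and its rate is $\mathcal O(K^{-1}\log^2K)$. For analytic or definable problems the rate is $\mathcal O(K^{-2})$. Both rates are uniform on $[\lambda_0,+\infty)$, which contains the large values of $\lambda$ that motivated \cite{source}. We then treat operators with a kernel (Theorem~\ref{thm:kernel}), and show that the exponent $2$ cannot be increased and that the null set cannot be removed.

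\section{Definitions and useful properties}\label{sec:defs}

\subsection{Definitions}

If $f$ is proper, lsc and bounded from below, $\prox_f(u)$ denotes the nonempty set of minimizers of $f+\frac12\norm{\cdot-u}^2$. Its elements $z$ satisfy $u-z\in\partial f(z)$, where $\partial$ is the limiting subdifferential \cite{rw}. A point $z$ is \emph{critical} for $F$ if $0\in\partial F(z)$.

``Null'' and ``almost every'' refer to Lebesgue measure, and $\mathcal H^1$ is the one-dimensional Hausdorff measure. We write $N(S,\eps)$ for the least number of closed balls of radius $\eps$ needed to cover $S$. In a fixed dimension, multiplying the radius by a constant changes this number by at most a constant factor. The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Definable functions}
\emph{Definable} means definable in one fixed o-minimal structure on the real field \cite{vdd,vdm}. The structure $\R_{\mathrm{an},\exp}$ contains the semialgebraic functions, $\exp$, $\log$, and the restrictions of real analytic functions to compact boxes.

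\begin{definition}[Tame pair]\label{def:tame}
Let $f_0:\R^n\to\R\cup\{+\infty\}$ be lsc, and set $\mathcal K_\rho=\{x:\norm x\le\rho,\ f_0(x)\le\rho\}$. Let $g:\R^n\to\R$. The pair $(f_0,g)$ is \emph{tame} if, for every $\rho>0$, the restriction of $f_0$ to $\mathcal K_\rho$ and the restriction of $g$ to the ball of radius $\rho$ are definable.
\end{definition}

The pair is tame if $g$ is analytic and $f_0$ is analytic on an open domain, as in \cite{source}, because the compact set $\mathcal K_\rho$ is covered by finitely many boxes inside that domain. Box constraints, $\ell_1$ and $\ell_0$ terms, and piecewise polynomial potentials are allowed as well.

\subsection{Useful properties}

\begin{lemma}[\cite{vdd,vdm}]\label{lem:omin}
\begin{itemize}
\item[(i)] A set described by a first-order formula involving definable sets is definable.
\item[(ii)] A definable set is a finite disjoint union of connected definable $\mathcal C^2$ submanifolds, called cells, each diffeomorphic to some $\R^d$. The cells can be chosen so that finitely many given definable maps are $\mathcal C^2$ on each of them. The dimension of the set is the largest $d$ that occurs.
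\item[(iii)] If $Y$ is definable and nonempty, then $\dim(\overline Y\setminus Y)<\dim Y$.
\item[(iv)] If $\Phi$ is a definable map on $Y$, then $\dim\Phi(Y)\le\dim Y$, with equality when all fibers are finite. The values with an infinite fiber form a definable set of dimension at most $\dim Y-1$.
\end{itemize}
\end{lemma}

We need three statements of Sard type.

\begin{lemma}\label{lem:sard}
\begin{itemize}
\item[(i)] \emph{(Sard \cite{sard})} Let $p\in\{1,2\}$. The critical values of a $\mathcal C^p$ map from a $\mathcal C^p$ manifold of dimension $d+p-1$ to $\R^d$ form a null set.
\item[(ii)] \emph{(Coarea formula \cite[3.2.11]{federer})} If $\Phi:\R^{d+1}\to\R^d$ is locally Lipschitz and $\Sigma\subset\R^{d+1}$ is null, then $\mathcal H^1(\Sigma\cap\Phi^{-1}(v))=0$ for almost every $v$.
\item[(iii)] \emph{(Ioffe \cite{ioffe})} Let $Y$ be compact and definable, and let $\Phi:Y\to\R^d$ be continuous and definable. For almost every $v\in\Phi(Y)$ there is $C$ such that $\dist(\xi,\Phi^{-1}(v))\le C\norm{\Phi(\xi)-v}$ for all $\xi\in Y$.
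\end{itemize}
\end{lemma}

Ioffe's theorem states that a set-valued map into $\R^d$ with closed definable graph is metrically regular at every point $(\xi,v)$ of its graph, provided $v$ avoids a set of dimension less than $d$. Applied to $\Phi$, with empty values outside $Y$, it gives the inequality in (iii) near each point of the compact fiber. Away from the fiber, $\norm{\Phi-v}$ is bounded from below, so (iii) follows.

\section{Proximal Denoiser and Douglas-Rachford envelope}\label{sec:denoiser}

The noise level of the denoiser is fixed and is omitted from the notation. The following assumption is in force in Sections~\ref{sec:denoiser} and~\ref{sec:drs}.

\begin{assumption}\label{ass}
The potential $g:\R^n\to[0,+\infty)$ is differentiable and $\nabla g$ is $L$-Lipschitz, with $0<L<\frac12$. The relaxation parameter satisfies $0<\beta<\frac1{1+L}$.
\end{assumption}

This is the range given by \cite[Theorem 4.1]{tp} for the function $\phi$ below. It is wider than \eqref{eq:old}, which forces $L<\frac12$ and can then be written $\beta(1+L)<\frac{1-3L^2-2L^3}{1-3L^2+2L^3}$.

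\subsection{Proximal Denoiser}

The next result is known. See \cite{gribonval,hlp2,source}, and \cite[Remark 1]{parenti} for surjectivity.

\begin{proposition}\label{prop:phi}
The map $D=\id-\nabla g$ is a bijection of $\R^n$. Let $h=\frac12\norm\cdot^2-g$ and $\phi=h^*-\frac12\norm\cdot^2$. Then $D=\prox_\phi$, $\phi\ge g$, and
\begin{equation}\label{eq:phi}
\phi(D(x))=g(x)-\tfrac12\norm{\nabla g(x)}^2,\qquad \nabla\phi(D(x))=\nabla g(x).
\end{equation}
Moreover, $\nabla\phi$ is $\ell$-Lipschitz on $\R^n$ with $\ell=\frac L{1-L}<1$.
\end{proposition}

\begin{proof}
The function $h$ is $(1-L)$-strongly convex. Hence $D=\nabla h$ is a bijection, and its inverse $\nabla h^*$ is $\frac1{1-L}$-Lipschitz. Up to a constant, $\phi+\frac12\norm{\cdot-x}^2$ equals $h^*-\ip x\cdot$, whose unique minimizer is $D(x)$. The Fenchel-Young equality and $\nabla h^*=D^{-1}$ give \eqref{eq:phi}, and thus the Lipschitz bound. Finally, $h^*(y)\ge\norm y^2-h(y)$ gives $\phi\ge g$.
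\end{proof}

By \eqref{eq:phi}, $\phi$ is analytic if $g$ is, and is definable on every ball if $g$ is.

\subsection{Decrease of the envelope and separation of the iterates}

For $y=D(x)$, set
\[
\mathcal L(x,z)=\lambda f(z)+\phi(y)+\ip{\nabla\phi(y)}{z-y}+\tfrac12\norm{z-y}^2,\qquad E(x)=\min_z\mathcal L(x,z).
\]
This is the envelope used in \cite{tp,source}. Since $2y-x=y-\nabla\phi(y)$, every run satisfies $E(x_k)=\mathcal L(x_k,z_k)$.

\begin{proposition}\label{prop:descent}
Let $f$ be proper, lsc and bounded from below, let $\lambda>0$, and put $a=2\beta(1-2L)(1-\beta(1+L))\in(0,1)$. Every run of \eqref{eq:drs} satisfies:
\begin{itemize}
\item[(i)] $\frac{1-\ell}2r_k^2\le E(x_k)-F_\lambda(z_k)\le r_k^2$.
\item[(ii)] $E(x_k+d)\le E(x_k)+2r_k\norm d+2\norm d^2$ for all $d\in\R^n$.
\item[(iii)] $E(x_{k+1})\le E(x_k)-a\,r_k^2$.
\item[(iv)] If $i\ne k$ and $r_i,r_k\in[\eps,2\eps)$, then $\norm{y_i-y_k}\ge a\eps/12$.
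\end{itemize}
\end{proposition}

\begin{remark}
Points (i) and (iii) are essentially in \cite{tp}, and we prove them to keep the paper self-contained. They give the monotonicity and the $\mathcal O(K^{-1/2})$ rate of \cite[Theorem 3]{source} for all data. Our faster rates come from (iv).
\end{remark}

\begin{proof}
\textbf{(i)} This is the two-sided descent lemma for $\phi$.

\textbf{(ii)} By \eqref{eq:phi}, $\mathcal L(x,z)=\lambda f(z)+g(x)+\norm{z-x+\nabla g(x)}^2-\frac12\norm{z-x}^2$. Put $q=\nabla g(x_k+d)-\nabla g(x_k)$ and $\mathcal B=g(x_k+d)-g(x_k)-\ip{\nabla g(x_k)}d$. Expanding $\mathcal L(x_k+d,z_k)-\mathcal L(x_k,z_k)$ yields
\begin{equation}\label{eq:diff}
E(x_k+d)-E(x_k)\le\mathcal B-\ip{z_k-y_k}{d-2q}+\norm{d-q}^2-\tfrac12\norm d^2 .
\end{equation}
It remains to use $\mathcal B\le\frac14\norm d^2$ and $\norm q\le\frac12\norm d$.

\textbf{(iii)} Take $d=2\beta(z_k-y_k)$ and $s=q+Ld$. The function $g+\frac L2\norm\cdot^2$ is convex with $2L$-Lipschitz gradient. By \cite[Theorem 2.1.5]{nesterov},
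\[
\mathcal B+\tfrac L2\norm d^2\le\ip sd-\tfrac1{4L}\norm s^2,\qquad \ip sd\ge\tfrac1{2L}\norm s^2 .
\]
Substituting $q=s-Ld$, we obtain
\[
\mathcal B-\tfrac{1+L}2\ip d{d-2q}+\norm{d-q}^2-\tfrac12\norm d^2
\le-L\ip sd+\bigl(1-\tfrac1{4L}\bigr)\norm s^2\le\bigl(\tfrac12-\tfrac1{4L}\bigr)\norm s^2\le0 .
\]
So the right-hand side of \eqref{eq:diff} is at most $-\frac12(\frac1\beta-1-L)\ip d{d-2q}$. We conclude with $\ip d{d-2q}\ge(1-2L)\norm d^2$ and $\norm d=2\beta r_k$.

\textbf{(iv)} Let $i<k$ and $d=x_i-x_k$. By (iii) and then (ii),
\[
a\eps^2\le E(x_i)-E(x_k)\le4\eps\norm d+2\norm d^2 .
\]
Since $a<1$, this forces $\norm d\ge a\eps/6$. Finally, $\norm{y_i-y_k}\ge(1-L)\norm d\ge\frac12\norm d$.
\end{proof}

\section{Generic one-parameter families of critical points}\label{sec:generic}

This section does not involve the algorithm. Let $\Theta\subset\R^n$ be compact, let $I$ be a compact interval, and let $J\supset I$ be a bounded open interval. Given Lipschitz maps $X,P_0,P_1:\Theta\to\R^n$, define
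\[
V(\theta,t,\mu)=P_0(\theta)+tP_1(\theta)+\mu X(\theta),\qquad \Phi(\theta,t,\mu)=(V(\theta,t,\mu),\mu).
\]
For fixed $(v,\mu)\in\R^n\times\R$, we study the sets
\[
S(t,\eps)=\{\theta\in\Theta:\norm{V(\theta,t,\mu)-v}\le\eps\},\qquad t\in I,\quad\eps\ge0 .
\]
In Section~\ref{sec:drs}, $\theta$ will parametrize the graph of a subdifferential, $t$ will be $1/\lambda$, and $S(t,\eps)$ will describe almost critical points of $F_\lambda$.

We use the following conditions, for some constant $C_0$, all $\theta,\theta'\in\Theta$ and all $t\in J$.
\begin{itemize}
\item[(A1)] There are $\psi_0,\psi_1:\Theta\to\R$ with $|\psi_i(\theta')-\psi_i(\theta)-\ip{P_i(\theta)}{X(\theta')-X(\theta)}|\le C_0\norm{\theta'-\theta}^2$.
\item[(A2)] $\norm{\theta'-\theta}\le C_0\bigl(\norm{X(\theta')-X(\theta)}+\norm{V(\theta',t,0)-V(\theta,t,0)}\bigr)$.
\item[(A3)] For some fixed $\bar\mu$, $\norm{\theta'-\theta}\le C_0\norm{V(\theta',t,\bar\mu)-V(\theta,t,\bar\mu)}$.
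\end{itemize}
Condition (A3) implies (A2) with a larger constant. Under (A1), the function
\[
\Psi_t=\psi_0+t\psi_1+\tfrac\mu2\norm X^2-\ip vX
\]
is continuous on $\Theta$ and satisfies
\begin{equation}\label{eq:Psi}
|\Psi_t(\theta')-\Psi_t(\theta)-\ip{V(\theta,t,\mu)-v}{X(\theta')-X(\theta)}|\le C\norm{\theta'-\theta}^2 .
\end{equation}

\subsection{Lipschitz families}

\begin{proposition}\label{prop:lip}
Assume (A3). For almost every $(v,\mu)$:
\begin{itemize}
\item[(i)] $\mathcal H^1(S(t,0))=0$ for every $t\in I$.
\item[(ii)] There is $C$ such that $N(S(t,\eps),\eps)\le C\eps^{-1}\log^2(1/\eps)$ for all $t\in I$ and $\eps\in(0,\frac12]$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{(i)} Extend $X,P_0,P_1$ to Lipschitz maps on $\R^n$. Let $\Theta_0$ be the set of density points of $\Theta$ at which the three extensions are differentiable. By the theorems of Lebesgue and Rademacher, $\Theta\setminus\Theta_0$ is null.

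Let $\theta\in\Theta_0$ and $t\in I$. For each direction $e$, the set $\Theta$ contains points $\theta+se+o(s)$ as $s\to0$. Hence (A3) shows that $\partial_\theta V(\theta,t,\bar\mu)$ is invertible. The polynomial $\mu\mapsto\det\partial_\theta V(\theta,t,\mu)$ is therefore nonzero and has finitely many roots. By Fubini's theorem, the set
\[
\Sigma=\{(\theta,t,\mu)\in\Theta\times I\times\R:\ \theta\notin\Theta_0\ \text{ or }\ \det\partial_\theta V(\theta,t,\mu)=0\}
\]
is null in $\R^{n+2}$. Lemma~\ref{lem:sard}(ii) gives $\mathcal H^1(\Sigma\cap\Phi^{-1}(v,\mu))=0$ for almost every $(v,\mu)$.

Fix such a pair and any $t\in I$. The points $\theta\in S(t,0)$ with $(\theta,t,\mu)\in\Sigma$ form an $\mathcal H^1$-null set. At every other point of $S(t,0)$, the map $V(\cdot,t,\mu)$ has an invertible derivative. Such points are isolated in $S(t,0)$, so there are at most countably many of them.

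\textbf{(ii)} It suffices to treat $\mu$ in a bounded interval. The maps $V(\cdot,\cdot,\mu)$ then have a common Lipschitz constant $\kappa$ on $\Theta\times I$. For $i\ge1$, choose a $2^{-i}$-net of $\Theta\times I$ with at most $C2^{i(n+1)}$ points. Let $n_i(v,\mu)$ be the number of points $\xi$ of this net with $\norm{V(\xi,\mu)-v}\le(1+\kappa)2^{-i}$. Then $N(S(t,2^{-i}),2^{-i})\le n_i(v,\mu)$ for every $t\in I$.

Each point of the net is counted for $v$ in a ball of volume $C2^{-in}$, so $\int n_i(v,\mu)\,dv\le C2^i$. Thus $\sum_i i^{-2}2^{-i}n_i$ is integrable in $(v,\mu)$, and finite almost everywhere. Wherever it is finite, $n_i\le Ci^22^i$. The claim follows by rounding $\eps$ up to a power of $2$.
\end{proof}

\subsection{Definable families}

In this subsection we assume (A1) and (A2), and that $\Theta,X,P_0,P_1$ are definable. By Lemma~\ref{lem:omin}(ii), there is a definable set $U\subset\Theta$, open in $\R^n$, on which the three maps are $\mathcal C^2$ and such that $\dim(\Theta\setminus U)<n$. Fix any such $U$, and put $\Delta=\det\partial_\theta V$ on $U\times J\times\R$. For given $(v,\mu)$, let
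\[
Z=\{(\theta,t)\in\Theta\times I:V(\theta,t,\mu)=v\},\qquad
\widetilde Z=\{(\theta,t)\in U\times J:V(\theta,t,\mu)=v\},
\]
and $Z^\circ=Z\cap\widetilde Z$. We call \emph{folds} the elements of $\mathcal F=\{\xi\in Z^\circ:\Delta(\xi,\mu)=0\}$. We set $d(\xi)=\min(1,\dist(\xi,\mathcal F))$, with $d=1$ if there are no folds.

\begin{lemma}[Generic shape of $Z$]\label{lem:folds}
For almost every $(v,\mu)$:
\begin{itemize}
\item[(i)] $\widetilde Z$ is an embedded $\mathcal C^2$ curve, possibly empty, and $Z\setminus Z^\circ$ is finite.
\item[(ii)] At a fold, the kernel of $\partial_\theta V$ is spanned by one vector $e$, and $\ip{\nabla_\theta\Delta}e\ne0$.
\item[(iii)] $\mathcal F$ is finite. There is $c>0$ such that a unit tangent $(\dot\theta,\dot t)$ to $\widetilde Z$ at any $\xi\in Z^\circ$ satisfies $|\dot t|\ge c\,d(\xi)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: linear algebra.} For $\theta\in U$ and $t\in J$, write $G=X'(\theta)$ and $B=P_0'(\theta)+tP_1'(\theta)$, so that $\partial_\theta V=B+\mu G$. By (A1), $\psi_i$ is differentiable on $U$ with gradient $G^TP_i$, which is $\mathcal C^1$. Its Hessian $G^TP_i'+\sum_l(P_i)_l\nabla^2X_l$ is symmetric, and hence so is $G^TP_i'$. Together with (A2), this gives
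\begin{equation}\label{eq:lag}
G^TB=B^TG,\qquad \norm e\le C_0(\norm{Ge}+\norm{Be})\quad\text{for all }e\in\R^n .
\end{equation}
Any pair of matrices satisfying \eqref{eq:lag} has the following two properties.

(a) The polynomial $\mu\mapsto\det(B+\mu G)$ is nonzero. Indeed, $(B+\mathrm iG)^*(B+\mathrm iG)=B^TB+G^TG$ is positive definite.

(b) If $H=B+\mu G$ has rank $n-1$, then $\mu$ is a simple root of this polynomial. To see this, let $e$ span $\ker H$. Then $Ge\ne0$, since otherwise $Be=0$ as well. Moreover $H^TGe=G^THe=0$. Hence $\adj H=\kappa\,e(Ge)^T$ for some $\kappa\ne0$. By Jacobi's formula, the derivative of the polynomial at $\mu$ is $\tr((\adj H)G)=\kappa\norm{Ge}^2\ne0$.

\emph{Step 2: four null sets.} We discard the following values $(v,\mu)\in\R^{n+1}$.
\begin{itemize}
\item[(N1)] The values at which the restriction of $\Phi$ to $(\Theta\setminus U)\times J\times\R$ has an infinite fiber. This domain has dimension at most $n+1$, so by Lemma~\ref{lem:omin}(iv) these values form a set of dimension at most $n$.
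\item[(N2)] The critical values of $\Phi$ on $U\times J\times\R$. They form a null set by Lemma~\ref{lem:sard}(i).
\item[(N3)] The critical values of $\Phi|_\Sigma$, where $\Sigma\subset U\times J\times\R$ is the set on which $\partial_\theta V$ has rank $n-1$. It is the zero set of $\Delta$ within the open set where the rank is at least $n-1$. By (b), $\partial_\mu\Delta\ne0$ on $\Sigma$. So $\Sigma$ is a $\mathcal C^1$ manifold of dimension $n+1$, and Lemma~\ref{lem:sard}(i) applies.
\item[(N4)] The values at which a limit of Jacobians is singular, in the following sense. Let
\[
\Gamma=\{(\theta,X'(\theta),P_0'(\theta),P_1'(\theta)):\theta\in U\}.
\]
This set is bounded and definable, and $\overline\Gamma\setminus\Gamma$ has dimension at most $n-1$ by Lemma~\ref{lem:omin}(iii). Consider the tuples $(\theta,G,B_0,B_1,t,\mu)$ with
\[
(\theta,G,B_0,B_1)\in\overline\Gamma\setminus\Gamma,\qquad t\in J,\qquad\det(B_0+tB_1+\mu G)=0 .
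\]
The relations \eqref{eq:lag} pass to the limit. By (a), each choice of the other entries leaves finitely many $\mu$. These tuples therefore form a set of dimension at most $n$, and so do the corresponding values $\Phi(\theta,t,\mu)$, which we discard.
\end{itemize}
Fix $(v,\mu)$ outside these four sets.

\emph{Step 3: proof of (i) and (ii).} By (N1), $Z\setminus Z^\circ$ is finite. By (N2), the matrix $\partial_{(\theta,t)}V$ has rank $n$ on $\widetilde Z$, which proves (i). At a fold, $\partial_\theta V$ thus has rank exactly $n-1$. Let $e$ span its kernel. The vector $(e,0,0)$ lies in the kernel of the differential of $\Phi$. By (N3), this differential is injective on the tangent space of $\Sigma$. Hence $(e,0,0)$ is not tangent to $\Sigma$, which means $\ip{\nabla_\theta\Delta}e\ne0$.

\emph{Step 4: proof of (iii).} We claim that each $\xi^*\in Z$ has a neighborhood in which, for $\xi\in Z^\circ$,
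\begin{equation}\label{eq:local}
|\Delta(\xi,\mu)|\ge c\norm{\xi-\xi^*}\ \text{ if }\xi^*\in\mathcal F,\qquad |\Delta(\xi,\mu)|\ge c\ \text{ otherwise.}
\end{equation}
At a fold, $(e,0)$ is tangent to $\widetilde Z$, so by (ii) the restriction of $\Delta$ to $\widetilde Z$ has a simple zero. At a point of $Z^\circ\setminus\mathcal F$, continuity is enough. Suppose that \eqref{eq:local} fails at a point $\xi^*=(\theta^*,t^*)$ with $\theta^*\notin U$. Then $\Delta\to0$ along a sequence of points of $Z^\circ$ tending to $\xi^*$. The corresponding points of $\Gamma$ have a cluster point, which lies in $\overline\Gamma\setminus\Gamma$ because $\theta^*\notin U$. This contradicts (N4), and the claim is proved.

Since $Z$ is compact, \eqref{eq:local} shows that $\mathcal F$ is finite and that $|\Delta|\ge c\,d$ on $Z^\circ$. By Cramer's rule, the tangent line to $\widetilde Z$ is spanned by the vector of signed maximal minors of $\partial_{(\theta,t)}V$. This vector is bounded, because the maps are Lipschitz, and its $t$-component is $\pm\Delta$. Therefore $|\dot t|\ge c|\Delta|$, and (iii) follows.
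\end{proof}

\begin{theorem}[Almost critical points of a generic definable family]\label{thm:definable}
Assume (A1) and (A2), and that $\Theta,X,P_0,P_1$ are definable. For almost every $(v,\mu)$:
\begin{itemize}
\item[(i)] There is $C$ such that $N(S(\tau,\eps),\eps)\le C\eps^{-1/2}$ for all $\tau\in I$ and $\eps\in(0,1]$.
\item[(ii)] For every $\tau\in I$, the set $S(\tau,0)$ is finite, and there are $C_\tau,\eps_\tau>0$ such that
\[
\dist\bigl(\Psi_\tau(\theta),\Psi_\tau(S(\tau,0))\bigr)\le C_\tau\,\eps^{3/2}\qquad\text{for all }\eps\le\eps_\tau\text{ and }\theta\in S(\tau,\eps).
\]
\item[(iii)] For all but finitely many $\tau\in I$, point (ii) holds with $\eps^2$ in place of $\eps^{3/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
For each $\mu$, apply Lemma~\ref{lem:sard}(iii) to $V(\cdot,\cdot,\mu)$ on $\Theta\times I$. The pairs $(v,\mu)$ for which its conclusion fails form a definable set with null $\mu$-sections, hence a null set. Fix $(v,\mu)$ outside this set and such that Lemma~\ref{lem:folds} holds.

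If $Z$ is empty, then $S(\tau,\eps)$ is empty for small $\eps$, uniformly in $\tau$, and the theorem is trivial. Otherwise there is $C_1$ such that
\begin{equation}\label{eq:reg}
\theta\in S(\tau,\eps)\ \Longrightarrow\ \norm{(\theta,\tau)-(\theta',t')}\le C_1\eps\ \text{ for some }(\theta',t')\in Z .
\end{equation}
By Lemmas~\ref{lem:omin}(ii) and~\ref{lem:folds}, $Z$ is the union of finitely many points and finitely many open arcs contained in $Z^\circ\setminus\mathcal F$. On each arc $\dot t\ne0$, so $t$ is strictly monotone. In particular, every $S(\tau,0)$ is finite. The part of an arc on which $|t-\tau|\le\delta$ is connected, and we call it a \emph{$\delta$-piece}.

We claim that there are $C,\delta_0>0$, independent of $\tau$, such that
\begin{equation}\label{eq:piece}
\text{every $\delta$-piece has length at most }C\sqrt\delta,\qquad\text{for }\delta\le\delta_0 .
\end{equation}
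The portion where $d\le\sqrt\delta$ lies in the balls of radius $\sqrt\delta$ around the finitely many folds. Since $\widetilde Z$ is an embedded curve near each fold, this portion has length at most $C\sqrt\delta$. On the rest of the piece, $|\dot t|\ge c\sqrt\delta$ and the variation of $t$ is at most $2\delta$, so the length is at most $2\sqrt\delta/c$. This proves \eqref{eq:piece}.

\textbf{(i)} Since $\Theta$ is bounded, only small $\eps$ matter. Take $\delta=C_1\eps$. By \eqref{eq:piece}, the set $Z\cap\{|t-\tau|\le\delta\}$ is covered by $C\eps^{-1/2}$ balls of radius $\eps$. By \eqref{eq:reg}, the concentric balls of radius $(1+C_1)\eps$ cover $S(\tau,\eps)\times\{\tau\}$.

\textbf{(ii)} Let $\theta\in S(\tau,\eps)$ and take $(\theta',t')$ from \eqref{eq:reg}. By \eqref{eq:Psi}, $|\Psi_\tau(\theta')-\Psi_\tau(\theta)|\le C\eps^2$. If $t'=\tau$, we are done. Suppose that $t'\ne\tau$. The decomposition of $Z$ is finite, so for $\eps\le\eps_\tau$ the point $(\theta',t')$ lies on an arc whose range of $t$ has $\tau$ in its closure. Follow this arc from $t'$ towards $\tau$. The path stays in a $C_1\eps$-piece, so it has length at most $C\sqrt\eps$. Since $Z$ is closed, it ends at a point $(\theta^*,\tau)\in Z$. Along the path,
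\[
\norm{V(\cdot,\tau,\mu)-v}=|t-\tau|\,\norm{P_1}\le C\eps .
\]
By \eqref{eq:Psi}, the derivative of $\Psi_\tau$ with respect to arc length is at most $C\eps$ in absolute value. Hence $|\Psi_\tau(\theta')-\Psi_\tau(\theta^*)|\le C\eps^{3/2}$, with $\theta^*\in S(\tau,0)$.

\textbf{(iii)} Suppose that $\tau$ is not the $t$-coordinate of a fold. For small $\delta$, the function $d$ is bounded from below on the $\delta$-pieces by a positive constant depending on $\tau$. Their length is then at most $C_\tau\delta$, and the proof of (ii) gives the bound $C_\tau\eps^2$.
\end{proof}

\section{PnP Douglas-Rachford Splitting (ProxPnP-DRS)}\label{sec:drs}

\subsection{Convergence for all regularization parameters}

We consider data-fidelity terms of the form
\begin{equation}\label{eq:f}
f(x)=f_0(x)+\frac\mu2\norm{Ax-b}^2,\qquad A\in\R^{m\times n},\quad b\in\R^m,\quad\mu>0 .
\end{equation}

\begin{theorem}[Convergence of ProxPnP-DRS]\label{thm:main}
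Let Assumption~\ref{ass} hold. Let $f_0$ be proper, lsc and bounded from below, and let $A$ be injective. There is a null set $\mathcal N\subset\R^m\times(0,+\infty)$, depending only on $(f_0,A,g)$, such that the following holds for $f$ given by \eqref{eq:f}, for every $(b,\mu)\notin\mathcal N$ and all $\lambda_0,R>0$.
\begin{itemize}
\item[(i)] For every $\lambda>0$ and every run of \eqref{eq:drs}, $(x_k)$ converges, and $(y_k)$ and $(z_k)$ converge to the same critical point $z^*$ of $F_\lambda$.
\item[(ii)] There is $C$ such that, for all $\lambda\ge\lambda_0$, all runs with $\norm{x_0}\le R$ and all $K\ge2$,
\[
\min_{k<K}r_k\le C\,\frac{\log^2K}K .
\]
\end{itemize}
If moreover $(f_0,g)$ is tame, for instance real analytic, then:
\begin{itemize}
\item[(iii)] There is $C$ such that, for all $\lambda\ge\lambda_0$, all runs with $\norm{x_0}\le R$, all $\eps>0$ and all $K\ge1$,
\[
\#\{k:r_k\ge\eps\}\le\frac C{\sqrt\eps},\qquad \min_{k<K}r_k\le\frac{C^2}{K^2}.
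\]
\item[(iv)] For every $\lambda>0$, every run satisfies $\norm{z_k-z^*}=\mathcal O(k^{-1})$ and $|F_\lambda(z_k)-F_\lambda(z^*)|=\mathcal O(k^{-3})$. For all but finitely many $\lambda\ge\lambda_0$, every run with $\norm{x_0}\le R$ converges linearly.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:ridge}
Every data-fidelity term allowed in \cite[Theorem 3]{source} can be taken as $f_0$, with $A=\id$. The theorem then applies with probability one when $(b,\mu)$ is drawn once from any distribution with a density, and $\mu$ may be as small as desired. No new proximal operator is needed, because
\[
\prox_{\lambda f}(u)=\prox_{\frac\lambda{1+\lambda\mu}f_0}\Bigl(\frac{u+\lambda\mu b}{1+\lambda\mu}\Bigr).
\]
Corollary~\ref{cor:noise} and Theorem~\ref{thm:kernel} cover least-squares problems with no added term.
\end{remark}

\begin{remark}
Points (i) and (ii) require no regularity of $f_0$ beyond lower semicontinuity, and none of $g$ beyond Assumption~\ref{ass}. The constants in (ii) and (iii) depend on the data, the dimension, $\beta$, $\lambda_0$ and $R$, but not on $\lambda$. The constants in (iv) may depend on the run.
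\end{remark}

\begin{proof}
Fix an integer $j\ge1$, and consider only parameters and runs with
\begin{equation}\label{eq:box}
\norm b\le j,\qquad 1/j\le\mu\le j,\qquad t:=1/\lambda\le j,\qquad\norm{x_0}\le j .
\end{equation}
We construct one null set for each $j$ and let $\mathcal N$ be their union. In Steps 1 to 3, constants depend only on $j,f_0,A$ and $g$.

\emph{Step 1: bounds uniform in $\lambda$.} Since $A$ is injective, $f(x)\ge c\norm x^2-C$. Also $\min f\le C$, so $f$ has a minimizer $z^\circ$ with $\norm{z^\circ}\le C$. Hence $E(x_0)\le\mathcal L(x_0,z^\circ)\le\lambda\min f+C$. Using $\phi\ge0$ and Proposition~\ref{prop:descent}(i) and (iii), we get
\begin{equation}\label{eq:bounds}
\lambda\bigl(f(z_k)-\min f\bigr)+\tfrac{1-\ell}2r_k^2\le C,\qquad a\sum_kr_k^2\le C .
\end{equation}
Thus $z_k$, $f_0(z_k)$, $y_k$ and $x_k=y_k+\nabla\phi(y_k)$ are uniformly bounded. So is
\[
w_k=t\bigl(y_k-\nabla\phi(y_k)-z_k\bigr)-\mu A^T(Az_k-b).
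\]
Expanding the squares in the minimality property that defines $z_k$ gives
\begin{equation}\label{eq:support}
f_0(x)\ge f_0(z_k)+\ip{w_k}{x-z_k}-\tfrac{t+\mu\norm A^2}2\norm{x-z_k}^2\qquad\text{for all }x .
\end{equation}

\emph{Step 2: a parametrization independent of $(b,\mu,\lambda)$.} Let $\mathcal K_\rho$ be as in Definition~\ref{def:tame}. Let $M$ be the set of pairs $(z,w)$ with $z\in\mathcal K_\rho$, $\norm w\le\rho$ and
\[
f_0(x)\ge f_0(z)+\ip w{x-z}-\tfrac\rho2\norm{x-z}^2\qquad\text{for all }x\in\mathcal K_\rho .
\]
By Step 1 we can choose $\rho$ so that $M$ contains $(z_k,w_k)$ for all the runs in \eqref{eq:box}. The set $M$ is compact because $f_0$ is lsc. For $(z,w),(z',w')\in M$, the two defining inequalities give
\begin{equation}\label{eq:two}
-\tfrac\rho2\norm{z'-z}^2\le f_0(z')-f_0(z)-\ip w{z'-z}\le\ip{w'-w}{z'-z}+\tfrac\rho2\norm{z'-z}^2 .
\end{equation}
In particular, $\ip{w'-w}{z'-z}\ge-\rho\norm{z'-z}^2$.

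Following Minty \cite{minty}, set $\theta=w+(\rho+1)z$. Then $\ip{\theta'-\theta}{z'-z}\ge\norm{z'-z}^2$. It follows that $\norm{z'-z}\le\norm{\theta'-\theta}$ and $\norm{w'-w}\le(\rho+2)\norm{\theta'-\theta}$. So $(z,w)\mapsto\theta$ is a bijection from $M$ onto a compact set $\Theta\subset\R^n$, with Lipschitz inverse $\theta\mapsto(z(\theta),w(\theta))$.

\emph{Step 3: the setting of Section~\ref{sec:generic}.} Let $Q=(A^TA)^{1/2}$, $I=[0,j]$ and $J=(-1,j+1)$. Define
\[
X=Qz(\theta),\quad P_0=Q^{-1}w(\theta),\quad P_1=Q^{-1}\nabla\phi(z(\theta)),\quad\psi_0=f_0(z(\theta)),\quad\psi_1=\phi(z(\theta)),
\]
and $v=\mu Q^{-1}A^Tb$. Condition (A1) follows from \eqref{eq:two} and the descent lemma for $\phi$. To check (A3), denote by $\delta$ the increment of a quantity between two points of $\Theta$. For $\bar\mu$ large enough and all $t\in J$,
\[
\ip{\delta V(\cdot,t,\bar\mu)}{\delta X}\ge\bar\mu\norm{\delta X}^2-(\rho+|t|\ell)\norm{\delta z}^2\ge\norm{\delta X}^2 .
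\]
Thus $\norm{\delta z}\le C\norm{\delta V}$. The definition of $V$ then gives $\norm{\delta w}\le C\norm{\delta V}$, and (A3) follows. If $(f_0,g)$ is tame, all these objects are definable by Lemma~\ref{lem:omin}(i).

Since $Q^{-1}A^T$ is onto, the preimage of a null set under $(b,\mu)\mapsto(v,\mu)$ is null. We discard the pairs $(b,\mu)$ for which Proposition~\ref{prop:lip} fails and, in the tame case, those for which Theorem~\ref{thm:definable} fails.

Let $\theta_k\in\Theta$ correspond to $(z_k,w_k)$. By the definition of $w_k$,
\[
V(\theta_k,t,\mu)-v=t\,Q^{-1}\bigl(y_k-z_k+\nabla\phi(z_k)-\nabla\phi(y_k)\bigr).
\]
With Proposition~\ref{prop:descent}(i), we have therefore
\begin{equation}\label{eq:link}
\theta_k\in S(t,Cr_k),\qquad\norm{z(\theta_k)-y_k}\le Cr_k,\qquad|E(x_k)-F_\lambda(z(\theta_k))|\le Cr_k^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:value}
\Psi_t(\theta)=tF_\lambda(z(\theta))-\tfrac\mu2\norm b^2 .
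\end{equation}
From now on, constants may also depend on $(b,\mu)$ and $\beta$.

\textbf{(i)} By \eqref{eq:bounds}, $r_k\to0$. Hence $x_{k+1}-x_k$, $y_{k+1}-y_k$ and $z_{k+1}-z_k$ tend to $0$. The cluster set of a bounded sequence with vanishing increments is connected. By \eqref{eq:link}, the cluster set of $(z_k)$ is contained in the image of $S(t,0)$ under the Lipschitz map $z(\cdot)$. It is therefore $\mathcal H^1$-null, by Proposition~\ref{prop:lip}(i). The measure $\mathcal H^1$ of a connected set is at least its diameter, so the cluster set is a single point $z^*$.

It follows that $y_k\to z^*$ and $x_k\to z^*+\nabla\phi(z^*)$. Passing to the limit in the inequality that defines $z_k$, and using that $f$ is lsc, we obtain $z^*\in\prox_{\lambda f}(z^*-\nabla\phi(z^*))$. Thus $0\in\partial F_\lambda(z^*)$.

\textbf{(ii) and (iii)} Consider the indices $k$ with $r_k\in[\eps,2\eps)$. By \eqref{eq:link}, the points $\theta_k$ lie in $S(t,C_2\eps)$ for a constant $C_2$. The points $y_k$ are then covered by $N(S(t,C_2\eps),C_2\eps)$ balls of radius $C\eps$. By Proposition~\ref{prop:descent}(iv) and a comparison of volumes, each ball accounts for at most $(1+24C/a)^n$ of these indices. Hence
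\begin{equation}\label{eq:count}
\#\{k:\eps\le r_k<2\eps\}\le C\,N\bigl(S(t,C_2\eps),C_2\eps\bigr),
\end{equation}
with constants independent of $t$ and of the run.

Put $\eps_0=\min(\frac12,\frac1{2C_2})$. For $\eps\ge\eps_0$, \eqref{eq:bounds} gives $\#\{k:r_k\ge\eps\}\le C\eps^{-2}\le C\eps^{-1/2}$. For $\eps<\eps_0$, sum \eqref{eq:count} over the scales $\eps,2\eps,4\eps,\dots$ that are smaller than $\eps_0$. Proposition~\ref{prop:lip}(ii) yields
\[
\#\{k:r_k\ge\eps\}\le C\eps^{-1}\log^2(1/\eps).
\]
For $\eps=C'K^{-1}\log^2K$ with $C'$ and $K$ large, the right-hand side is less than $K$. Bounded values of $K$ are covered by \eqref{eq:bounds}, so (ii) holds.

In the tame case, the same summation with Theorem~\ref{thm:definable}(i) gives $\#\{k:r_k\ge\eps\}\le C\eps^{-1/2}$. If $\eps=\min_{k<K}r_k$ is positive, this reads $K\le C\eps^{-1/2}$, which proves (iii).

\textbf{(iv)} Fix a run. By (i), $(\theta_k)$ converges. Since $\Psi_t$ is continuous, \eqref{eq:link} and \eqref{eq:value} show that $e_k=E(x_k)-F_\lambda(z^*)$ decreases to $0$. By \eqref{eq:link}, \eqref{eq:value} and Theorem~\ref{thm:definable}(ii), for large $k$ the number $E(x_k)$ is within $Cr_k^{3/2}$ of a fixed finite set. That set must contain the limit $F_\lambda(z^*)$, which is eventually its closest point to $E(x_k)$. So $e_k\le Cr_k^{3/2}$ for large $k$.

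The rest is the usual computation of rates from a \L{}ojasiewicz exponent \cite{ab}. If some $e_k$ vanishes, the run is stationary from then on. Otherwise $e_k-e_{k+1}\ge ar_k^2\ge c\,e_k^{4/3}$ for large $k$. By convexity of $s\mapsto s^{-1/3}$, this gives $e_{k+1}^{-1/3}-e_k^{-1/3}\ge c/3$, so $e_k=\mathcal O(k^{-3})$. Then
\[
|F_\lambda(z_k)-F_\lambda(z^*)|\le e_k+r_k^2\le(1+1/a)e_k,\qquad\sum_{i=k}^{2k-1}r_i\le\sqrt{ke_k/a}=\mathcal O(k^{-1}).
\]
Summing over dyadic blocks gives $\sum_{i\ge k}r_i=\mathcal O(k^{-1})$. Up to a constant, this sum bounds the distances of $x_k$, $y_k$ and $z_k$ to their limits.

For all but finitely many $t\in I$, Theorem~\ref{thm:definable}(iii) gives instead $e_k\le Cr_k^2$ for large $k$. Then $e_{k+1}\le(1-c)e_k$, and $r_k\le\sqrt{e_k/a}$ decays geometrically.
\end{proof}

For constrained or unconstrained least squares, the weight $\mu$ is absorbed by $\lambda$.

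\begin{corollary}[Noisy observations]\label{cor:noise}
Let Assumption~\ref{ass} hold, let $A$ be injective, and let $f_0$ be the indicator function of a nonempty closed set, possibly $\R^n$. For almost every $b$, the conclusions of Theorem~\ref{thm:main} hold with $\mu=1$. In particular, they hold almost surely when $b=Ax^\dagger+\nu$ and the noise $\nu$ has a density.
\end{corollary}

\begin{proof}
By Fubini's theorem, there is $\mu_1>0$ such that $(b,\mu_1)\notin\mathcal N$ for almost every $b$. The function $\lambda f$ depends on $(\lambda,\mu)$ only through $\lambda\mu$. So the runs for $(\lambda,1)$ are the runs for $(\lambda/\mu_1,\mu_1)$.
\end{proof}

\subsection{Operators with a kernel}

In super-resolution and inpainting, the noise does not act on $\ker A$. One may use Remark~\ref{rem:ridge}. Alternatively, one may leave the problem unchanged under the \emph{null space condition}
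\begin{equation}\label{eq:nsc}
\ker A\cap\ker\nabla^2g(x)=\{0\}\qquad\text{whenever }\nabla g(x)\in\im A^T .
\end{equation}
This condition involves neither $b$ nor $\lambda$. If $\Pi$ is the orthogonal projection onto $\ker A$, it says that $0$ is a regular value of $\Pi\nabla g:\R^n\to\ker A$. For smooth $g$, Sard's theorem shows that it holds after adding almost any constant bias to the denoiser.

\begin{theorem}\label{thm:kernel}
Let Assumption~\ref{ass} hold with $g$ real analytic and coercive. Let $A\ne0$ satisfy \eqref{eq:nsc}, and let $f=\frac12\norm{A\cdot-b}^2$. For almost every $b$, conclusions (i)--(iv) of Theorem~\ref{thm:main} hold, with $[\lambda_0,+\infty)$ replaced by any compact interval $[\lambda_0,\lambda_1]\subset(0,+\infty)$.
\end{theorem}

\begin{proof}
Projecting $b$ onto $\im A$ changes $f$ by a constant, so we may assume that $A$ is onto $\R^m$. As in Corollary~\ref{cor:noise}, it suffices to treat $f=\frac\mu2\norm{A\cdot-b}^2$ for almost every $(b,\mu)$. We impose \eqref{eq:box} together with $t\ge1/j$. Then $g(z_k)\le F_\lambda(z_k)\le E(x_0)\le C$ and $a\sum_k r_k^2\le C$. With Proposition~\ref{prop:descent}(i), this shows that the runs are uniformly bounded.

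By \eqref{eq:phi}, $\nabla^2\phi(D(x))=(\id-\nabla^2g(x))^{-1}\nabla^2g(x)$, so \eqref{eq:nsc} also holds for $\phi$. The set $\mathcal M=\{z:\Pi\nabla\phi(z)=0\}$ is thus a closed analytic submanifold of dimension $m$, along which $\Pi\nabla\phi$ is a submersion. It is nonempty because $\phi$ has a minimizer. By the implicit function theorem and compactness, $\dist(z,\mathcal M)\le C\norm{\Pi\nabla\phi(z)}$ on bounded sets.

On $\mathcal M$ we have $\nabla\phi=A^T\eta$, where $\eta=(AA^T)^{-1}A\nabla\phi$. The map $z\mapsto(Az,\eta(z))$ is an immersion of $\mathcal M$. Indeed, a tangent vector $e$ with $Ae=0$ and $\eta'(z)e=0$ satisfies $\nabla^2\phi(z)e=0$, so $e=0$ by \eqref{eq:nsc}. Any bounded part of $\mathcal M$ is therefore covered by finitely many analytic charts $z:\Theta\to\mathcal M$, where $\Theta\subset\R^m$ is a closed ball and $\theta\mapsto(Az(\theta),\eta(z(\theta)))$ is bi-Lipschitz. On each chart, put
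\[
X=Az(\theta),\quad P_0=0,\quad P_1=\eta(z(\theta)),\quad\psi_0=0,\quad\psi_1=\phi(z(\theta)),\quad v=\mu b,
\]
with $I=[1/j,j]$ and $J=(1/(2j),j+1)$. These data are definable and satisfy (A1), (A2) and \eqref{eq:value}. So Theorem~\ref{thm:definable} applies on every chart, in dimension $m$, for almost every $(b,\mu)$.

The optimality condition for $z_k$ gives $\nabla F_\lambda(z_k)=y_k-z_k+\nabla\phi(z_k)-\nabla\phi(y_k)$, whose norm is at most $2r_k$. Since $\Pi\nabla\phi=\Pi\nabla F_\lambda$, some point $z(\theta_k)$ of one of the charts is within $Cr_k$ of $z_k$. As $\nabla F_\lambda$ is Lipschitz,
\[
\norm{\nabla F_\lambda(z(\theta_k))}\le Cr_k,\qquad|F_\lambda(z(\theta_k))-F_\lambda(z_k)|\le Cr_k^2 .
\]
Moreover, $\nabla F_\lambda(z(\theta))=\lambda A^T(V(\theta,t,\mu)-v)$ and $A^T$ is injective. Thus \eqref{eq:link} holds.

Adding the bounds \eqref{eq:count} over the charts proves (iii), and hence (ii). Point (iii) implies $\sum_kr_k<+\infty$. So the run converges, and its limit is critical, which is (i). Finally, $E(x_k)\to F_\lambda(z^*)$ by continuity, and the proof of (iv) applies with the union of the finite sets of values given by the charts.
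\end{proof}

\subsection{Optimality of the exponent}

The next result shows that the exponents in Theorem~\ref{thm:main}(iii) and in the bound on $\norm{z_k-z^*}$ are attained instance by instance.

\begin{proposition}\label{prop:sharp}
Let Assumption~\ref{ass} hold with $g$ real analytic, let $A$ be injective, and let $f=\frac12\norm{A\cdot-b}^2$. For almost every $b$, the following holds. If $F_\lambda$ has two distinct critical points for some $\lambda>0$, then there are $\lambda^*\ge\lambda$, constants $c_1,c_2>0$, and a run with parameter $\lambda^*$ such that
\[
r_k\sim c_1k^{-2},\qquad\norm{z_k-z^*}\sim c_2k^{-1}.
\]
\end{proposition}

\begin{remark}
For $n=1$, $A=1$ and $g(x)=L(1+\cos x)$, we have $F_\lambda'(D(x))=\lambda(x-b)-(1-\lambda)L\sin x$. For every $b$, this function has several zeros when $\lambda$ is small. In this example, almost every observation admits a parameter with a sublinear run.
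\end{remark}

\begin{proof}
\emph{Step 1: degenerate critical points are folds.} For each $j$, apply Lemma~\ref{lem:folds} with $\Theta$ the closed ball of radius $j$, $U$ its interior, $I=[0,j]$, $X=Q\theta$, $P_0=0$ and $P_1=Q^{-1}\nabla\phi(\theta)$, where $Q=(A^TA)^{1/2}$. Remove $\mu$ by scaling, as in Corollary~\ref{cor:noise}. For almost every $b$, we obtain the following from Lemma~\ref{lem:folds}(ii) and Jacobi's formula. At any critical point of any $F_\lambda$ where the Hessian is singular, its kernel is spanned by one vector $e$, and $\nabla^3F_\lambda[e,e,e]\ne0$.

\emph{Step 2: there is a degenerate critical point.} Let $t_1=1/\lambda$. Suppose that all critical points of $f+t\phi$ are nondegenerate for $t\in[0,t_1]$. By the implicit function theorem, the two given critical points extend to branches $z(t)$ as $t$ decreases. Along a branch,
\[
\frac d{dt}\bigl[(f+t\phi)(z(t))\bigr]=\phi(z(t))\ge0 .
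\]
So $f(z(t))$, and hence $z(t)$, stays bounded as $t$ decreases. Any cluster point is a nondegenerate critical point, so both branches extend to $t=0$. There they coincide, since $f$ is strongly convex. By local uniqueness, the set of $t$ at which they coincide is open and closed in $[0,t_1]$. It therefore contains $t_1$, a contradiction. The critical point at $t=0$ is nondegenerate, so $F=F_{\lambda^*}$ has a degenerate critical point $z^*$ for some finite $\lambda^*\ge\lambda$.

\emph{Step 3: spectrum of the iteration.} Let $W=(\id+\lambda^*A^TA)^{-1}$. The optimality condition for $z_k$ reads $z_k-y_k=-W\nabla F(y_k)$. Hence $x_{k+1}=T(x_k)$ with
\begin{equation}\label{eq:T}
T(x)=x-2\beta\,W\nabla F(D(x)).
\end{equation}
The point $x^*=D^{-1}(z^*)$ is fixed by $T$. Put $H=\nabla^2F(z^*)$ and $H_\phi=\nabla^2\phi(z^*)$, and let $e$ span $\ker H$. The Jacobian of $T$ at $x^*$ is $T'=\id-2\beta WH(\id+H_\phi)^{-1}$. Its right and left eigenspaces for the eigenvalue $1$ are spanned by
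\[
u=(\id+H_\phi)e,\qquad u^*=W^{-1}e=(\id-H_\phi)e .
\]
Since $\ip{u^*}u=\norm e^2-\norm{H_\phi e}^2>0$, this eigenvalue is algebraically simple.

No other eigenvalue has modulus one. Indeed, $E$ is smooth here, and $\nabla E(x^*)=0$ by Proposition~\ref{prop:descent}(ii). Let $E''=\nabla^2E(x^*)$. Expanding Proposition~\ref{prop:descent}(iii) to second order at $x^*$ gives
\[
\ip{T'p}{E''T'p}\le\ip p{E''p}-c\norm{T'p-p}^2\qquad\text{for all }p\in\R^n .
\]
Apply this to the real and imaginary parts of a unit eigenvector with eigenvalue $\zeta$, and add the two inequalities. If $|\zeta|=1$, we get $0\le-c|\zeta-1|^2$, so $\zeta=1$.

\emph{Step 4: a slow run.} By the center manifold theorem for maps, which does not require $T$ to be invertible \cite{james}, there is a locally invariant $\mathcal C^3$ curve $\gamma(s)=x^*+su+\mathcal O(s^2)$. We parametrize it by $s=\ip{u^*}{x-x^*}/\ip{u^*}u$. We have $D(\gamma(s))=z^*+se+\mathcal O(s^2)$, $Wu^*=e$ and $He=0$. By \eqref{eq:T}, the map $T$ acts on the curve as
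\[
s\longmapsto s-\frac{2\beta}{\ip{u^*}u}\ip e{\nabla F(D(\gamma(s)))}=s-\kappa s^2+\mathcal O(s^3),\qquad\kappa=\frac{\beta\,\nabla^3F(z^*)[e,e,e]}{\ip{u^*}u}\ne0 .
\]
Start from a small $s_0$ with the sign of $\kappa$. Then $s_k\to0$ monotonically and $1/s_{k+1}-1/s_k\to\kappa$, so $s_k\sim1/(\kappa k)$. Consequently $2\beta r_k=\norm{x_{k+1}-x_k}\sim|\kappa|\norm u s_k^2$ and $\norm{z_k-z^*}\sim\norm e\,|s_k|$.
\end{proof}

\begin{remark}[The null set and the condition on the kernel are needed]
Let $p\ge1$ be an integer. Take $n=1$, $f(x)=\frac12x^2$, $\lambda=\frac15$, and a coercive semialgebraic $g\ge0$ with $L=\frac13$ and $g'(x)=-\frac14x+x^{2p+1}$ near $0$. By \eqref{eq:T}, $T(x)=x-\frac{4\beta}3x^{2p+1}$ near $0$. For small $x_0\ne0$, $r_k$ is then of order $k^{-1-1/(2p)}$. So Corollary~\ref{cor:noise} cannot hold for every observation.

Next, take $n=2$, $A=(1\ \ 0)$ and $g(s_1,s_2)=c\,(s_1^2+\log(1+s_2^{2p+2}))$ with $c>0$ small. This potential is analytic and coercive, but it violates \eqref{eq:nsc}. The second coordinate of $x_k$ follows gradient descent on $c\log(1+s^{2p+2})$. The same slow decay then occurs for every $b$ and every $\lambda$.
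\end{remark}

\section{Conclusion}

We have determined how fast ProxPnP-DRS converges when the data are generic and the regularization parameter is chosen afterwards. For analytic or definable problems, the number of iterations with residual above $\eps$ is $\mathcal O(\eps^{-1/2})$ uniformly in $\lambda\ge\lambda_0$, against $\mathcal O(\eps^{-2})$ for all data in \cite{source}, and the new exponent is optimal. Without any K\L{} assumption, the iterates still converge for every $\lambda$, and the count is $\mathcal O(\eps^{-1}\log^2(1/\eps))$.

These results concern exponents. The constants come from covering and compactness arguments; they depend on the observation and can be very large in high dimension. We also keep the requirement $L<\frac12$ on the denoiser, and we report no experiments.

Only one parameter of the objective is tuned in our analysis. If the noise level and the relaxation of the denoiser are also chosen after the observation, critical points more degenerate than folds may appear. We do not know the corresponding generic rates.

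\begin{thebibliography}{99}

\bibitem{source} S. Hurault, A. Chambolle, A. Leclaire, N. Papadakis: Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter. arXiv:2311.01216 (2023).

\bibitem{venkat} S.V. Venkatakrishnan, C.A. Bouman, B. Wohlberg: Plug-and-play priors for model based reconstruction. IEEE GlobalSIP, 945--948 (2013).

\bibitem{cohen} R. Cohen, Y. Blau, D. Freedman, E. Rivlin: It has potential: gradient-driven denoisers for convergent solutions to inverse problems. NeurIPS (2021).

\bibitem{hlp1} S. Hurault, A. Leclaire, N. Papadakis: Gradient step denoiser for convergent plug-and-play. ICLR (2022).

\bibitem{gribonval} R. Gribonval, M. Nikolova: A characterization of proximity operators. J. Math. Imaging Vis. 62, 773--789 (2020).

\bibitem{hlp2} S. Hurault, A. Leclaire, N. Papadakis: Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. ICML (2022).

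\bibitem{lipong} G. Li, T.K. Pong: Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. Math. Program. 159, 371--401 (2016).

\bibitem{tp} A. Themelis, P. Patrinos: Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. 30, 149--181 (2020).

\bibitem{parenti} C. Parenti, S. Bonettini, M. Prato: PnP-IPA: a provably convergent plug-and-play inexact proximal algorithm for nonconvex imaging problems. arXiv:2607.10223 (2026).

\bibitem{cp} On the Chambolle-Pock method for weakly convex-strongly concave problems. arXiv:2612.33527 (2026).

\bibitem{annealed} S. Hurault: Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393 (2026).

\bibitem{ab} H. Attouch, J. Bolte: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. 116, 5--16 (2009).

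\bibitem{atenas} F. Atenas: Understanding the Douglas-Rachford splitting method through the lenses of Moreau-type envelopes. arXiv:2303.16394 (2023).

\bibitem{sr} J.E. Spingarn, R.T. Rockafellar: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. 4, 425--430 (1979).

\bibitem{dil} D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534 (2016).

\bibitem{cerf} J. Cerf: La stratification naturelle des espaces de fonctions diff\'erentiables r\'eelles et le th\'eor\`eme de la pseudo-isotopie. Publ. Math. IH\'ES 39, 5--173 (1970).

\bibitem{jjt} H.Th. Jongen, P. Jonker, F. Twilt: Critical sets in parametric optimization. Math. Program. 34, 333--353 (1986).

\bibitem{pm} Y. Pomeau, P. Manneville: Intermittent transition to turbulence in dissipative dynamical systems. Comm. Math. Phys. 74, 189--197 (1980).

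\bibitem{rw} R.T. Rockafellar, R.J.-B. Wets: Variational Analysis. Springer (1998).

\bibitem{vdd} L. van den Dries: Tame Topology and O-minimal Structures. Cambridge University Press (1998).

\bibitem{vdm} L. van den Dries, C. Miller: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996).

\bibitem{sard} A. Sard: The measure of the critical values of differentiable maps. Bull. Amer. Math. Soc. 48, 883--890 (1942).

\bibitem{federer} H. Federer: Geometric Measure Theory. Springer (1969).

\bibitem{ioffe} A.D. Ioffe: A Sard theorem for tame set-valued mappings. J. Math. Anal. Appl. 335, 882--901 (2007).

\bibitem{nesterov} Y. Nesterov: Introductory Lectures on Convex Optimization. Kluwer (2004).

\bibitem{minty} G.J. Minty: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346 (1962).

\bibitem{james} G. James: Centre manifold reduction for quasilinear discrete systems. J. Nonlinear Sci. 13, 27--63 (2003).

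\end{thebibliography}

\end{document}
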